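\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\cD{\mathcal{D}}
\def\cO{\mathcal{O}}
\def\cE{\mathcal{E}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\bQ{\mathbb{Q}}
\def\one{\mathbf{1}}
\def\sm{\setminus}
\DeclareMathOperator{\diag}{diag}

\title{Exact Multiple Robustness for Recommendation:\\ How Many Observed Ratings Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple robust (MR) estimator for debiased recommendation is consistent when a linear combination of candidate inverse propensities, or of candidate imputed errors, is accurate. In finite samples it can be biased, even with sample splitting. We ask whether one weighting of the observed errors can be exactly unbiased under either condition, given the number $s$ of observed ratings, and how large $s$ must be. We assume independent exposures and fixed candidates that span, together with the constants, a space of dimension $d\ge2$. For candidates in general position, $s\ge 2d$ always suffices, and some candidates require it. For generic candidates and sufficiently many user-item pairs, the threshold is exactly $d+2$. These thresholds concern unbiasedness only. For candidates with small maximal leverage $\kappa$, we also give a closed-form estimator with a finite-sample variance bound. Under either condition its expectation is the ideal loss times a factor that does not depend on the prediction model and is within $d\exp(-1/(8\kappa))$ of one. For estimators with bounded second moment, the order $1/\kappa$ of the exponent is optimal in the worst case.
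\end{abstract}

\section{Introduction}
A recommender system observes ratings on a small and unrepresentative set of user-item pairs. Debiasing methods estimate the loss over all pairs with a propensity model \citep{ips}, or with a propensity model and an imputation model \citep{drjl}. \citet{mr} allow many models of each kind. Their MR estimator regresses the observed prediction errors on all candidate inverse propensities and imputed errors, and averages the fitted values. It is consistent if either the true inverse propensities or the true errors lie in the span of the candidates.

Consistency says little about a mini-batch with a few ratings. Theorem 1 of \citet{mr} also states that MR is unbiased when the regression and the average use different samples. That part of the statement does not hold, because the normal equations used in its derivation are satisfied only on the fitting sample. Section \ref{sec:ex} gives a counterexample with five pairs. The classical exact corrections for regression estimators are of no help, since they require known propensities. Here the coefficients of the accurate combination are unknown, and we do not even know which kind of model is accurate.

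Nothing can be learned from an empty sample, and this already rules out unconditional unbiasedness. We therefore condition on the sample size and ask: \emph{how many observed ratings does exact multiple robustness need?} Let the exposures be independent, and let $d\ge2$ be the dimension of the span of the fixed candidates and the constants. We prove the following.
\begin{itemize}
\item For candidates in general position, $2d$ ratings suffice. For some such candidates, no weighting of fewer ratings works (Theorems \ref{th:bases} and \ref{th:worst}).
\item For generic candidates on sufficiently many pairs, $d+2$ ratings are necessary and sufficient for a weighting to exist (Theorem \ref{th:generic}). This is only two more than are needed to fit the regression at all.
\item When leverages are small, a closed-form estimator has a bias that is exponentially small in the inverse leverage, and it is close in mean square to a doubly robust (DR) estimator that knows the propensities (Theorems \ref{th:bias} and \ref{th:var}). With a bounded second moment, the order of the exponent cannot be improved in the worst case (Theorem \ref{th:lower}).
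\end{itemize}

\section{Related Work}
{\bf Multiple Robustness.} Estimators that use several candidate models were developed by \citet{hanwang} and \citet{chan}, and brought to recommendation by \citet{mr}. The double robustness of least squares imputation under a linear inverse propensity is due to \citet{robins07} and \citet{kline}; see \citet{handing} for a recent treatment. These guarantees are asymptotic.

\smallskip\noindent
{\bf Bias Correction.} Exactly unbiased regression estimators exist when the sampling design is known \citep{mickey,chang,abadie}. With unknown propensities, the strongest corrections we know are higher-order influence functions \citep{robins08}, studied under i.i.d.\ sampling. A U-statistic of order $m$ reduces the bias from estimating the Gram matrix to order $(d\log d/n)^{m/2}$ \citep{liu17}, and stabilized versions are given by \citet{liuli} and \citet{liu26}. The pairwise correction of \citet{cs} removes the bias within a working space if the Gram matrix is known, and otherwise leaves a Gram estimation error. The Gram matrix of the observed population depends on the unknown propensities, and our estimators leave no such term. We know of no earlier sample-size threshold for exact multiple robustness.

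\smallskip\noindent
{\bf Tools.} We add an unobserved pair to the sample before regressing, as in the predictor of \citet{fw}, and use a discrete form of the formula of \citet{mecke}. Determinantal averaging \citep{dm} is a special case of our construction. Inverting the entrywise square of a residual projection goes back to \citet{hrk}. It is studied by \citet{cjn} and \citet{ds}, and used by \citet{csw} to remove the diagonal of a jackknife matrix. Our variance identity is the discrete Skorokhod isometry \citep{privault}. The passage from finite solutions to rational functions in Lemma \ref{lem:none} is inspired by the semilinear representation theory of \citet{rovinsky}.

\section{The Proposed Method}
\subsection{Problem Definition and Preliminary}
Index the user-item pairs by $\cD=\{1,\dots,n\}$. Pair $k$ has a fixed prediction error $e_k$, which is observed if $o_k=1$. The indicators $o_k$ are independent with unknown propensities $p_k\in(0,1)$. Let $\cO=\{k:o_k=1\}$. The target is
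\[ \cE_{ideal}=n^{-1}\sum_{k\in\cD}e_k. \]
Let $V\subset\bR^n$ be the span of the candidate inverse propensities, the candidate imputed errors and the constant vector $\one$. The candidates are fixed, for example by training them on independent data. Put $d=\dim V$ and write $V=\{(u_k^T\eta)_k:\eta\in\bR^d\}$, where each $u_k\in\bR^d$ has first coordinate $1$. The two conditions of multiple robustness are
\[ \text{(a)}\ \ (1/p_k)_k\in V\ \text{ and $e$ is arbitrary};\qquad\qquad \text{(b)}\ \ e\in V\ \text{ and $p$ is arbitrary}. \]
Let $A_S=\sum_{k\in S}u_ku_k^T$. When $A_\cO$ is invertible, the MR estimator is $\cE_{MR}=n^{-1}\sum_{k\in\cD}u_k^T\hat\eta$ with $\hat\eta=A_\cO^{-1}\sum_{k\in\cO}u_ke_k$.

No estimator is unconditionally unbiased under (a) or under (b). Indeed, let $p\equiv x$. The difference between its expectations at $e=\one$ and $e=0$ is a polynomial in $x$ that vanishes at $x=0$, so it cannot equal $1$ on $(0,1)$.

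A \emph{weighted estimator} has the form $\cE=n^{-1}\sum_{k\in\cO}w_k(\cO)e_k$, with real weights that may depend on the candidates. MR is one. We say that \emph{$s$ ratings suffice for $V$} if some weighted estimator satisfies
\begin{equation}\label{eq:exact}
\bE\big[\cE\,\big|\,|\cO|=s\big]=\cE_{ideal}\quad\text{whenever (a) or (b) holds.}
\end{equation}
Allowing all estimators that are differentiable in the errors gives the same notion, as one sees by differentiating \eqref{eq:exact} at $e=0$.

A \emph{basis} is a set of $d$ pairs whose vectors $u_k$ are linearly independent. The candidates are in \emph{general position} if every $d$ pairs form a basis. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial in the free coordinates of $u_1,\dots,u_n$. A \emph{relation} is a vector $r$ with $\sum_kr_ku_k=0$, that is, $r\perp V$. We write $\omega_k=1/p_k-1$, so that (a) means $\omega\in V$. We write $\delta_k$ for a coordinate vector, and omit braces in $S\cup k$ and $S\sm k$.

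\subsection{Exact Multiple Robust Estimator}
Choose a function $\phi\ge0$ on subsets of $\cD$, called the \emph{gate}, and an $n\times n$ matrix $X_R$ for each $R\subset\cD$, whose rows outside $R$ are zero. Require that
\begin{align}
X_Rv=X_R^Tv&=0&&\text{for all }v\in V,\label{eq:c1}\\
\sum_{k\notin S}(X_{S\cup k})_{km}&=\phi(S)&&\text{for all }S\subset\cD,\ m\notin S.\label{eq:c2}
\end{align}
The exact multiple robust (EMR) estimator is
\begin{equation}\label{eq:emr}
\cE_{EMR}=\phi(\cO)\,\cE_{ideal}-\frac1n\sum_{k\notin\cO}(X_{\cO\cup k}\,e)_k.
\end{equation}
By \eqref{eq:c2}, every unobserved error cancels from \eqref{eq:emr}, so this is a weighted estimator. If the columns of each $X_R$ outside $R$ are also zero, \eqref{eq:c2} reduces to
\begin{equation}\label{eq:local}
(X_R)_{kk}=\phi(R\sm k)\qquad\text{for all }k\in R.
\end{equation}

\begin{theorem}[Exact Multiple Robustness]\label{th:emr}
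Under \eqref{eq:c1} and \eqref{eq:c2}, for all $p$ and $e$,
\[ \bE[\cE_{EMR}]=\bE[\phi(\cO)]\,\cE_{ideal}-n^{-1}\bE[\omega^TX_\cO\, e]. \]
In particular, $\bE[\cE_{EMR}]=\bE[\phi(\cO)]\,\cE_{ideal}$ if (a) or (b) holds.
\end{theorem}
\begin{proof}
For $k\in R$ we have $\bP(\cO=R\sm k)=\omega_k\bP(\cO=R)$. Hence
\[ \bE\sum_{k\notin\cO}(X_{\cO\cup k}e)_k=\sum_R\bP(\cO=R)\sum_{k\in R}\omega_k(X_Re)_k=\bE[\omega^TX_\cO e]. \]
By \eqref{eq:c1}, this is zero if $\omega\in V$ or $e\in V$.
\end{proof}

To relate this to MR, let $M_R$ be the residual projection of least squares on $R$, padded with zeros. The choice $\phi(S)=\det A_S$, $X_R=\det(A_R)M_R$ satisfies \eqref{eq:local} by the matrix determinant lemma. The leave-one-out residual formula then gives $\cE_{EMR}=\det(A_\cO)\cE_{MR}$ for invertible $A_\cO$. This is determinantal averaging, which is unbiased only up to an unknown scale. To obtain \eqref{eq:exact}, we need the gate to be an indicator.

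\begin{theorem}[Two Disjoint Bases]\label{th:bases}
For any $V$ and $s$, let $\mathcal B$ be the event that $|\cO|=s$ and $\cO$ contains two disjoint bases. If $\mathcal B$ is nonempty, there is a weighted estimator with $\bE[\cE\mid\mathcal B]=\cE_{ideal}$ whenever (a) or (b) holds.
\end{theorem}
\begin{proof}
Let $\phi$ be the indicator of $\mathcal B$. For each $j\in R$ with $\phi(R\sm j)=1$, choose disjoint bases $B,B'\subset R\sm j$. Let $r^j$ and $\rho^j$ be the relations supported on $B\cup j$ and $B'\cup j$ with $j$-th entry $1$. Put $X_R=\sum_jr^j(\rho^j)^T$. The two supports meet only at $j$, so \eqref{eq:c1} and \eqref{eq:local} hold.

If $r^j_k\ne0$, then either $k=j$, or $(B\sm k)\cup j$ is a basis disjoint from $B'$. In both cases $\phi(R\sm k)=1$. Thus $\cE_{EMR}=0$ outside $\mathcal B$, and Theorem \ref{th:emr} gives the claim.
\end{proof}

\subsection{The Number of Observed Ratings}
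In general position, any $2d$ pairs contain two disjoint bases. The next theorem shows that this count cannot be lowered for all candidates at once.

\begin{theorem}[Worst-Case Threshold]\label{th:worst}
Let $d\ge2$ and $n\ge2d$. If $2d\le s\le n$, then $s$ ratings suffice for every $V$ in general position. If $s<2d$, they fail to suffice for some $V$ in general position.
\end{theorem}

The hard candidates are polynomials in a single score. They turn out to be exceptional.

\begin{theorem}[Generic Threshold]\label{th:generic}
For each $d\ge2$ there is $n_0(d)$ such that, for $n\ge n_0(d)$, generic $V$ and $0\le s\le n$, $s$ ratings suffice for $V$ if and only if $s\ge d+2$.
\end{theorem}

The lower bounds are proved in Appendix \ref{app:lower}, and the sufficiency of $d+2$ in Appendix \ref{app:generic}. A direct way to solve \eqref{eq:local} is to invert the entrywise square $M_R\circ M_R$. This requires $|R|\ge d+\frac12+(2d+\frac14)^{1/2}$ \citep[Proposition 2.1]{ds}, so it cannot reach $s=d+2$ when $d>3$. Theorem \ref{th:generic} uses the full freedom in \eqref{eq:c2}, where the corrections for different unobserved pairs cancel one another. Its proof gives neither a variance bound nor a useful value of $n_0(d)$.

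\subsection{Exact Multiple Robust Learning with Stabilization}
With more ratings, we can also control the variance. Let $\gamma(S)=\max_{k\in\cD}u_k^TA_S^{-1}u_k$, with $\gamma(S)=\infty$ if $A_S$ is singular, and let $\phi(S)$ be the indicator of $\gamma(S)\le1/4$. This gate is increasing in $S$. Put $X_R=0$ if $\phi(R)=0$. Otherwise put, on the coordinates in $R$,
\begin{equation}\label{eq:stab}
X_R=M_R\diag(y_R)M_R,\qquad y_R=(M_R\circ M_R)^{-1}\big(\phi(R\sm k)\big)_{k\in R}.
\end{equation}
For $M=M_R$, row $j$ of $M\circ M$ has diagonal entry $M_{jj}^2$ and off-diagonal sum $M_{jj}(1-M_{jj})$. Since $M_{jj}\ge3/4$, the matrix is diagonally dominant with margin at least $3/8$. Therefore
\begin{equation}\label{eq:83}
\|(M_R\circ M_R)^{-1}\|_{\infty\to\infty}\le\tfrac83,\qquad\|y_R\|_\infty\le\tfrac83,\qquad\|X_R\|_{op}\le\tfrac83.
\end{equation}
The diagonal of $X_R$ is $(M_R\circ M_R)y_R$, so \eqref{eq:c1} and \eqref{eq:local} hold. In the rest of this subsection, $\cE_{EMR}$ denotes this stabilized estimator. Define
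\[ A_p=\sum_kp_ku_ku_k^T,\qquad\kappa=\max_ku_k^TA_p^{-1}u_k,\qquad\tau=d\exp\Big(-\frac1{8\kappa}\Big),\qquad\|v\|_p^2=\sum_kp_kv_k^2, \]
and let $N=\sum_kp_k$ and $q=\min_kp_k$. The $p$-weighted average of the leverages $u_k^TA_p^{-1}u_k$ is $d/N$. Thus $\kappa\ge d/N$, and $\kappa$ is of order $d/N$ when the leverages are comparable.

\begin{theorem}[Bias of EMR]\label{th:bias}
Let $c=\bP(\gamma(\cO)\le1/4)$. For all $p$ and $e$,
\[ \big|\bE[\cE_{EMR}]-c\,\cE_{ideal}\big|\le\frac8{3n}\min_{v\in V}\|1/p-v\|_p\cdot\min_{v\in V}\|e-v\|_p. \]
If $\kappa\le1/12$, then $1-\tau\le c\le1$.
\end{theorem}
\begin{proof}
By \eqref{eq:c1}, $\omega^TX_\cO e=(1/p-v)^TX_\cO(e-v')$ for all $v,v'\in V$. The matrix $X_\cO$ is supported on $\cO\times\cO$, so Theorem \ref{th:emr}, \eqref{eq:83} and Cauchy--Schwarz give the first claim.

The matrix Chernoff bound \citep{tropp} states that a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\kappa$, whose mean is the identity, has smallest eigenvalue at most $1/2$ with probability at most $\tau$. Applied to $A_p^{-1/2}A_\cO A_p^{-1/2}$, it gives
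\begin{equation}\label{eq:good}
\bP(A_\cO\succeq A_p/2)\ge1-\tau.
\end{equation}
On this event $\gamma(\cO)\le2\kappa\le1/6$.
\end{proof}

The bound is a product of two approximation errors with no additive remainder. Next, let $\varepsilon$ be the residual of the $\|\cdot\|_p$-projection of $e$ onto $V$, and put
\[ L=\frac1n\sum_k\Big(\frac{o_k}{p_k}-1\Big)\varepsilon_k. \]
This is the error of the oracle DR estimator that uses the true propensities and imputes by that projection.

\begin{theorem}[Variance of EMR]\label{th:var}
Suppose that (a) or (b) holds and $\kappa\le1/12$. Then $\cE_{EMR}=\phi(\cO)\cE_{ideal}+L+\Delta$, where $\bE\Delta=0$ and, for an absolute constant $C$,
\[ \bE\Delta^2\le C(\kappa+N\tau)\frac{\|\varepsilon\|_p^2}{(nq)^2}. \]
If also $\kappa\le1/(32\log N)$ and $p_k\le\min(\Gamma q,1/2)$ for all $k$, then $\bE\Delta^2\le4C\,\Gamma^2\kappa\,\bE L^2$.
\end{theorem}

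The proof is in Appendix \ref{app:var}. For small propensities of comparable size and comparable leverages, $\Delta$ is thus negligible relative to $L$ for $d$ up to a small multiple of $N/\log N$.

Under (a) or (b), with errors in $[0,1]$ and $\kappa\le1/12$, the unconditional bias of EMR is at most $\tau$. The next theorem, proved in Appendix \ref{app:exp}, shows that the exponent has the right order once $1/\kappa$ exceeds a large multiple of $\log d$.

\begin{theorem}[Lower Bound on the Bias]\label{th:lower}
Let $V$ be spanned by the indicators of $d\ge2$ blocks $B_1,\dots,B_d$ of equal size that partition $\cD$, and let $q\le1/4$. Consider the instances in which $e\in\{0,\one_{B_1}\}$, and $p$ equals some $x\in[q,2q]$ on $B_1$ and equals $q$ elsewhere. They satisfy both (a) and (b), with $\kappa=d/(nq)$. Any estimator with $\bE[\cE^2]\le4$ on these instances has absolute bias at least $\exp(-54/\kappa)/(10d^2)$ on one of them.
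\end{theorem}

For learning, the factor $c$ only rescales the objective. With fixed candidates, neither $c$ nor the weights depend on the parameter $\theta$ of the prediction model. Under (a), a differentiable loss therefore satisfies $\bE[\nabla_\theta\cE_{EMR}]=c\,\nabla_\theta\cE_{ideal}$ at every fixed $\theta$. A mini-batch that keeps each observed rating independently with probability $\beta$ replaces $p$ by $\beta p$, which preserves (a). Algorithm \ref{alg} computes the loss. Its sum over unobserved pairs can be replaced by a rescaled uniform subsample without changing the expectation.

\begin{algorithm}[t]
\caption{The Stabilized EMR Loss}\label{alg}
\KwIn{candidate vectors $u_1,\dots,u_n$ and observed errors $(e_j)_{j\in\cO}$}
\For{$k\notin\cO$}{
Form $X_{\cO\cup k}$ by \eqref{eq:stab}, or set it to zero if $\phi(\cO\cup k)=0$\;
$\hat e_k\gets-\sum_{j\in\cO}(X_{\cO\cup k})_{kj}\,e_j$\;}
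\Return $n^{-1}\big[\phi(\cO)\sum_{j\in\cO}e_j+\sum_{k\notin\cO}\hat e_k\big]$
\end{algorithm}

\section{A Worked Example}\label{sec:ex}
We report an exact calculation and no experiments. Take five pairs with scores $z=(-2,-1,0,1,2)$, and let $V=\mathrm{span}(\one,z)$ and $e_k=z_k^2$, so that $\cE_{ideal}=2$. Assume (a) and condition on $|\cO|=4$. Pair $k$ is then missing with probability proportional to $\omega_k$. For the gate that indicates $|S|=4$, \eqref{eq:local} is solved by $X_\cD=M_\cD\diag(y)M_\cD$ with $y=(255,30,55,30,255)/58$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Score of the missing pair&$\pm2$&$\pm1$&$0$&Conditional mean\\
\midrule
MR&$1$&$16/7$&$5/2$&$127/70$\\
MR evaluated on the held-out pair&$-1$&$17/7$&$5/2$&$15/14$\\
EMR&$24/29$&$78/29$&$86/29$&$2$\\
\bottomrule
\end{tabular}
\end{center}

By symmetry, the last column is the same for every positive $\omega\in V$. The second row also describes MR when all five ratings are available and are split at random into a fitting batch of four and an evaluation batch of one. Sample splitting therefore does not make MR unbiased.

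\section{Conclusion}
With independent exposures and fixed candidates, multiple robustness can hold exactly given the sample size. The threshold for weighted estimators is $2d$ in the worst case over general position, and $d+2$ for generic candidates on sufficiently many pairs. When leverages are small, a closed-form estimator has controlled variance and a bias that is exponentially small in the inverse leverage. We leave open the size of $n_0(d)$, the smallest variance attainable near the thresholds, and the case of candidates refitted on the same ratings.

\appendix
\section{Lower Bounds in Theorems \ref{th:worst} and \ref{th:generic}}\label{app:lower}
Throughout, $n\ge2d$. Suppose that a weighted estimator satisfies \eqref{eq:exact}. For $|S|=s$, let $Z(S)\in\bR^n$ have entries $w_k(S)-1$ on $S$ and $-1$ off $S$, so that $n(\cE-\cE_{ideal})=Z(\cO)^Te$. Write $\omega^{\cD\sm S}=\prod_{k\notin S}\omega_k$. The probability of $\cO=S$ is proportional to this monomial.

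Under (b), $\sum_S\omega^{\cD\sm S}Z(S)^Te=0$ for all positive $\omega\in\bR^n$, so every coefficient vanishes. Under (a), the same sum vanishes for all $e$ and all positive $\omega\in V$, and these $\omega$ form a nonempty open subset of $V$. Hence
\begin{equation}\label{eq:nec}
Z(S)\perp V\ \text{ for all }S,\qquad\qquad\sum_{|S|=s}\omega^{\cD\sm S}Z(S)=0\ \text{ for all }\omega\in V.
\end{equation}

\smallskip\noindent
{\bf Generic candidates need $s\ge d+2$.} The first condition puts $\sum_{k\notin S}u_k$ in the span of $(u_k)_{k\in S}$. For $s<d$ this fails generically.

For $s\in\{d,d+1\}$, let $F=\{1,\dots,d\}$ and write $u_m=\sum_{k\in F}\lambda_{mk}u_k$. For $m\notin F$, the coordinates $\lambda_{mk}$ are free subject to $\sum_k\lambda_{mk}=1$. Below, $m$ and $m'$ range over $\cD\sm F$. Fix $k\in F$, and use the $k$-th entry of the second condition with $\omega=(\lambda_{ik})_{i\in\cD}\in V$. Only sets $S\supset F\sm k$ contribute. We divide by $\prod_m\lambda_{mk}$.

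For $s=d$ we get $Z_k(F)=\sum_m1/\lambda_{mk}$, whereas $Z(F)\perp\omega$ gives $Z_k(F)=\sum_m\lambda_{mk}$. These differ generically. For $s=d+1$ we get
\[ \sum_m\frac{Z_k(F\cup m)}{\lambda_{mk}}=\sum_{m<m'}\frac1{\lambda_{mk}\lambda_{m'k}}. \]
Orthogonality gives $Z_k(F\cup m)=\sum_{m'\ne m}\lambda_{m'k}-\lambda_{mk}Z_m(F\cup m)$. Thus
\[ \sum_{m<m'}\frac{\lambda_{mk}^2+\lambda_{m'k}^2-1}{\lambda_{mk}\lambda_{m'k}}=\sum_mZ_m(F\cup m). \]
The right side does not depend on $k$. The left side has a pole along $\lambda_{n1}=0$ for $k=1$ but not for $k=2$. The two rational functions are different, so the condition fails generically.

\smallskip\noindent
{\bf Some candidates need $s\ge2d$.} The cases $s\le1$ are covered above, so let $2\le s<2d$. Take $u_k=(1,z_k,\dots,z_k^{d-1})$ with distinct $z_k$, which is in general position. Let $P_S(x)=\prod_{j\in S}(x-z_j)$. Choose distinct nonzero $x_1,\dots,x_d$ different from all $z_k$. Put $\xi(z)=\prod_b(x_b-z)$ and $\xi_k=\xi(z_k)$.

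For each $b$, the vector $\omega_k=\xi_k/(x_b-z_k)$ lies in $V$, and $\omega^{\cD\sm S}=\xi^{\cD\sm S}P_S(x_b)/P_\cD(x_b)$. Pairing \eqref{eq:nec} with the vector $(1/(x_b-z_k))_k$ gives
\[ \sum_S\xi^{\cD\sm S}\sum_kZ_k(S)\frac{P_S(x)}{x-z_k}=0\qquad\text{at }x=x_1,\dots,x_d. \]
Take the divided difference in $x$ at these $d$ nodes, using
\[ \frac{P_S(x)}{x-z}=\frac{P_S(x)-P_S(z)}{x-z}+\frac{P_S(z)}{x-z}. \]
The first term is a polynomial of total degree $s-1$. Its divided difference is a polynomial in $z$ of degree at most $s-d\le d-1$, which $Z(S)$ annihilates. The divided difference of the second term is $(-1)^{d-1}P_S(z)/\xi(z)$, which vanishes on $S$. Therefore
\[ \sum_S\sum_{k\notin S}\xi^{\cD\sm(S\cup k)}P_S(z_k)=0. \]
Scale all $x_b$ by $t\to\infty$, so that all ratios $\xi_j/\xi_k$ tend to $1$. We obtain $\sum_S\sum_{k\notin S}\prod_{j\in S}(z_k-z_j)=0$. Since $s\ge2$, the coefficient of $z_1^s$ on the left is $\binom{n-1}s>0$. So the equation fails for almost every $z$. Together with Theorem \ref{th:bases}, this proves Theorem \ref{th:worst}.\qed

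\section{Sufficiency in Theorem \ref{th:generic}}\label{app:generic}
Fix $s\ge d+2$. We study the linear system dual to \eqref{eq:c2}. Let $(u_i)_{i\in I}$ be a finite family of $d$-dimensional vectors over a field of characteristic zero, with no condition on their first coordinates. Define $V$ and relations as before. An \emph{obstruction} is a family of vectors $g_S=(g_S(i))_{i\in I}$, one for each $s$-subset $S\subset I$, such that $g_S$ vanishes on $S$ and
\begin{equation}\label{eq:obs}
\sum_{k\in R}r_k\,g_{R\sm k}\in V\quad\text{for every }(s+1)\text{-set }R\text{ and every relation }r\text{ supported on }R.
\end{equation}
It is \emph{anchored at} $F\subset I$ if $g_S(i)=0$ unless $F\subset S\cup i$.

An obstruction restricts to an obstruction on any subset of $I$. Obstructions are unchanged by an invertible linear map of all the $u_i$. If $u_m$ is multiplied by $t\ne0$, they correspond under
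\begin{equation}\label{eq:scale}
g_S(i)\mapsto t^{\,\one\{i=m\}-\one\{m\in S\}}g_S(i).
\end{equation}
We first exclude obstructions with large anchors, and then remove the anchor by downward induction.

\begin{lemma}\label{lem:anchor}
Let $|I|\ge s+d$ and $|F|\ge d$. Suppose that at most one $d$-subset of $I$ is linearly dependent, and that the coordinates of $(u_i)_{i\notin F}$ are algebraically independent over a field containing those of $(u_i)_{i\in F}$. Then every obstruction anchored at $F$ is zero.
\end{lemma}
\begin{proof}
Any $d-1$ of the vectors are independent and any $d+1$ of them span. In particular, an element of $V$ with $d+1$ zero entries is zero.

If $S$ misses two elements of $F$, then $g_S=0$. If $F\sm S=\{k\}$, then $g_S=a_k(S)\delta_k$ for a scalar $a_k(S)$. When $F\sm R=\{k\}$, the vector in \eqref{eq:obs} is a multiple of $\delta_k$, hence zero. Thus
\begin{equation}\label{eq:A1}
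\sum_{j\in R\sm F}r_j\,a_k(R\sm j)=0.
\end{equation}
If $F$ spans, write $u_m=\sum_{k\in F}\lambda_{mk}u_k$. For $S\supset F$, $m\notin S$ and $R=S\cup m$, \eqref{eq:obs} then gives
\begin{equation}\label{eq:A2}
y:=g_S-\sum_{k\in F}\lambda_{mk}\,a_k(R\sm k)\,\delta_k\in V.
\end{equation}

\emph{Case 1: $|F|>d$.} If $F\sm k$ spans, we can choose $r$ in \eqref{eq:A1} with a single nonzero entry outside $F$, so $a_k=0$. At most one index $k_0$ is left. The vector $y$ in \eqref{eq:A2} vanishes on $S$ except possibly at $k_0$, so it has at least $d+1$ zeros and $y=0$. Hence $g_S=0$ for all $S\supset F$. If $k_0$ exists, then $\lambda_{mk_0}\neq0$ because $u_m$ is not in the span of $F\sm k_0$. So $a_{k_0}=0$ too.

\emph{Case 2: $F$ is a basis.} The $\lambda_{mk}$ with $m\notin F$ are algebraically independent. In \eqref{eq:A1}, use the relation whose only nonzero entries outside $F$ are $r_j=1/\lambda_{jk}$ and $r_{j'}=-1/\lambda_{j'k}$. It shows that $a_k(S)\prod_{j\in S\sm F}\lambda_{jk}$ is unchanged when one element of $S\sm F$ is exchanged for another index outside $F$. So this product is a constant $c_k$.

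In \eqref{eq:A2} we then have $y_k=-c_k/\prod_{j\in S\sm F}\lambda_{jk}$ for $k\in F$, and $0=y_i=\sum_k\lambda_{ik}y_k$ for $i\in S\sm F$. Therefore
\[ \sum_{k\in F}\frac{c_k}{\prod_{j\in W}\lambda_{jk}}=0\qquad\text{for every }W\subset I\sm F\text{ with }|W|=s-d-1. \]
The set $W$ is nonempty because $s\ge d+2$. Let one of its elements range over $d$ indices. The resulting matrix $(1/\lambda_{jk})$ is nonsingular, so all $c_k=0$. Then $y$ vanishes on the basis $F$, so $y=0$ and $g_S=0$.

\emph{Case 3: $|F|=d$ and $F$ is dependent.} There is a relation $r$ with support exactly $F$. For $R\supset F$, the vector $\sum_{k\in F}r_ka_k(R\sm k)\delta_k$ lies in $V$ and vanishes outside $F$. So all $a_k=0$. Now let $S\supset F$, $j\notin S$ and $j'\in S\sm F$. Since $F\cup j'$ spans, there is a relation on $F\cup\{j,j'\}$ with $r_j=1$. The vector $g_S+r_{j'}g_{(S\cup j)\sm j'}$ lies in $V$ and vanishes on $S\sm j'$, so it is zero. Its $j$-th entry is $g_S(j)$.
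\end{proof}

\begin{lemma}\label{lem:none}
Let all coordinates of the $u_i$ be independent indeterminates over $\bQ$. If $|I|$ is large enough in terms of $d$ and $s$, every obstruction is zero.
\end{lemma}
\begin{proof}
We show by downward induction on $j=d,\dots,0$ that, for large $|I|$, every obstruction anchored at a $j$-set $F$ is zero. Lemma \ref{lem:anchor} gives the case $j=d$. Let $j<d$, and let $E(I)$ be the space of obstructions on $I\supset F$ anchored at $F$. It is defined by linear equations over $\bQ(u_I)$, and its dimension depends only on $|I|$.

\emph{Step 1: unique extension.} For $m\notin F$, the kernel of the restriction $E(I)\to E(I\sm m)$ consists of obstructions anchored at $F\cup m$. By induction it is zero for large $|I|$. So $\dim E(I)$ is eventually nonincreasing, and hence eventually constant. There is thus $n_1$ such that all restrictions between sets of size at least $n_1$ are bijective, after extending scalars.

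Suppose that the constant is positive. Fix $I_0\supset F$ of size $n_1$ and a nonzero $g\in E(I_0)$ over $\bQ(u_{I_0})$. Take a large finite set $J$ of new indices and extend $g$ uniquely to $I_0\cup J$. The extension has three properties.
\begin{itemize}
\item[(i)] Its restriction to $F\cup J$ is nonzero, by injectivity.
\item[(ii)] Each $g_S(i)$ lies in $\bQ(u_{I_0\cup S\cup i})$, since it is an entry of the unique extension to $I_0\cup S\cup i$.
\item[(iii)] Each $g_S(i)$ is homogeneous of degree $-1$ in $u_m$ for every $m\in S\cap J$. Indeed, substituting $tu_m$ for $u_m$ and applying \eqref{eq:scale} give two extensions of the same obstruction on $I_0$ for the rescaled vectors, and these must agree.
\end{itemize}

\emph{Step 2: a pole gives a larger anchor.} By (i), some entry $g_S(i)$ with $S\cup i\subset F\cup J$ is nonzero. Since $s>j$, there is $m\in S\cap J$. By (iii), this entry is not a polynomial in $u_m$. So its reduced denominator has an irreducible factor $f\in\bQ[u]$ that involves $u_m$. Let $G\ne\emptyset$ be the set of indices in $J$ whose variables occur in $f$.

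Let $\nu\ge1$ be the largest order of a pole along $f$ among the entries of $g$ on $F\cup J$. Reduce these entries of $f^\nu g$ modulo $f$. This gives a nonzero family $\bar g$ over the fraction field of $\bQ[u]/(f)$.

The determinants of different $d$-subsets are distinct irreducible polynomials, so at most one vanishes modulo $f$. Each set of at least $d+1$ indices therefore still contains a basis. By Cramer's rule, every relation on such a set among the reduced vectors lifts to a relation on the same set with no pole along $f$. Condition \eqref{eq:obs} says that $\sum_kr_k\,\rho^Tg_{R\sm k}=0$ for all relations $\rho$. Lifting $r$ and $\rho$ shows that $\bar g$ is an obstruction for the reduced vectors. A nonzero entry of $\bar g$ comes from an entry of $g$ with a pole along $f$. By (ii), $\bar g$ is thus anchored at $F'=F\cup G$.

\emph{Step 3: contradiction.} The coordinates of $(u_i)_{i\in J\sm G}$ remain algebraically independent over the fraction field of $\bQ[u_{I_0\cup G}]/(f)$. If $|F'|\ge d$, Lemma \ref{lem:anchor} gives $\bar g=0$.

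If $|F'|<d$, the reduced vectors of $F'$ are linearly independent. A linear map over that field sends them to coordinate vectors and leaves the coordinates of the other vectors algebraically independent. The same normalization of a fully indeterminate family gives the same linear system. Since $|F'|>j$ and $J$ is large, the induction hypothesis gives $\bar g=0$. Both cases contradict $\bar g\neq0$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{th:generic}]
By Theorem \ref{th:bases}, only the finitely many $s$ with $d+2\le s<2d$ remain. In general position, the relations are spanned by the cofactor relations of $(d+1)$-sets. So \eqref{eq:obs} is a linear system with polynomial coefficients, and by Lemma \ref{lem:none} it has full column rank at some real point in general position with nonzero first coordinates. By \eqref{eq:scale}, we may rescale those coordinates to $1$. Full column rank is the nonvanishing of a minor, so generic $V$ has no nonzero obstruction.

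For $|R|=s+1$, let $X_R$ range over the span of the matrices $r\rho^T$, where $r$ and $\rho$ are relations and $r$ is supported on $R$. Put $X_R=0$ for other sizes. Then \eqref{eq:c1} holds. Consider the linear map that sends $(X_R)$ to the left sides of \eqref{eq:c2} for $|S|=s$. A family $(g_S(m))_{m\notin S}$ is orthogonal to its image exactly when $\sum_{k\in R}r_k\,\rho^Tg_{R\sm k}=0$ for all $R,r,\rho$, that is, when it is an obstruction. The map is therefore onto, and \eqref{eq:c2} can be solved with $\phi$ the indicator of $|S|=s$. The resulting estimator is zero unless $|\cO|=s$, so Theorem \ref{th:emr} gives \eqref{eq:exact}.
\end{proof}

\section{Proof of Theorem \ref{th:var}}\label{app:var}
Under (b) we have $L=\Delta=0$, so assume (a). Constants $C$ are absolute. Put $f(S)=X_Se=X_S\varepsilon$ and $\xi_k=o_k/p_k-1$. Since $\sum_{k\in\cO}\omega_kf_k(\cO)=0$, \eqref{eq:emr} gives
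\[ n\Delta=\sum_k\xi_kT_k,\qquad T_k=f_k(\cO\cup k)-\varepsilon_k. \]
Each $T_k$ is independent of $o_k$. Hence $\bE\Delta=0$ and $\bE[\xi_k^2T_k^2]=(\omega_k/p_k)\bE[o_kT_k^2]$. Let $G_{jk}=f_j(\cO)-f_j(\cO\sm k)$. For $j\ne k$, integrating out $o_j$ and $o_k$ gives
\[ \bE[\xi_j\xi_kT_jT_k]=\omega_j\omega_k\,\bE[o_jo_kG_{jk}G_{kj}]. \]
Therefore
\begin{equation}\label{eq:iso}
n^2\bE\Delta^2\le q^{-2}\,\bE\Big[\|f(\cO)-\varepsilon_\cO\|^2+\sum_{j\ne k\in\cO}G_{jk}^2\Big].
\end{equation}

Outside the event in \eqref{eq:good}, the bracket is at most $C(1+|\cO|)\|\varepsilon_\cO\|^2$ by \eqref{eq:83}. This bound is increasing in $\cO$, and the indicator of the complementary event is decreasing. By the inequality of \citet{harris}, such functions of independent variables have nonpositive covariance. This part of the expectation is thus at most $C\tau(2+N)\|\varepsilon\|_p^2$, where $N\ge d/\kappa\ge12$.

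Now work on the event in \eqref{eq:good}, where $\gamma(\cO)\le2\kappa\le1/6$. From $A_{S\sm k}\succeq(1-\gamma(S))A_S$ we get $1/\gamma(S\sm k)\ge1/\gamma(S)-1$. So the gate remains $1$ after any two deletions from $\cO$. On the coordinates in $\cO$, write
\[ M=M_\cO,\quad Q=M\circ M,\quad y=Q^{-1}\one,\quad Y=\diag(y),\quad r=M\varepsilon,\quad f=MYr. \]

\emph{The first term.} We have $(Q(y-\one))_j=1-M_{jj}\in[0,2\kappa]$. So $\|y-\one\|_\infty\le C\kappa$ and $\|f-r\|\le C\kappa\|\varepsilon_\cO\|$. Let $b=\sum_ko_ku_k\varepsilon_k$, which has mean zero by the definition of $\varepsilon$. Then $\|r-\varepsilon_\cO\|^2=b^TA_\cO^{-1}b\le2b^TA_p^{-1}b$, and $\bE[b^TA_p^{-1}b]\le\kappa\|\varepsilon\|_p^2$. The first term thus contributes at most $C\kappa\|\varepsilon\|_p^2$.

\emph{The change in $y$.} Let $m_k=M\delta_k$. The range of $M^k:=M_{\cO\sm k}$ consists of the vectors in the range of $M$ whose $k$-th entry is zero. Hence
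\[ M^k=M-m_km_k^T/M_{kk},\qquad\sum_{j\ne k}M_{jk}^2=M_{kk}(1-M_{kk})\le2\kappa. \]
Let $y^k$ be $y_{\cO\sm k}$ extended by $y^k_k=1$. Put $Y^k=\diag(y^k)$ and $B_{jk}=(Qy^k)_j-1=m_j^TY^km_j-1$.

For $j\ne k$ we have $(M^k\delta_j)^TY^k(M^k\delta_j)=1$ and $\|m_j-M^k\delta_j\|=|M_{jk}|/\sqrt{M_{kk}}$, so $|B_{jk}|\le C|M_{jk}|$. Also $|B_{kk}|\le1-M_{kk}^2+C\kappa\le C\kappa$. Every row of $B$ therefore has Euclidean norm at most $C\sqrt\kappa$. The matrix with entries $y^k_j-y_j$ is $Q^{-1}B$, so \eqref{eq:83} gives
\begin{equation}\label{eq:rows}
\sum_k(y_j^k-y_j)^2\le C\kappa\qquad\text{for every }j.
\end{equation}

\emph{The second term.} We have
\[ f(\cO)-f(\cO\sm k)=\frac{f_k}{M_{kk}}m_k+M^k(Y-Y^k)r+\frac{r_k}{M_{kk}}M^kY^km_k. \]
Only entries $j\ne k$ enter \eqref{eq:iso}, and the $k$-th column of $M^kY^k$ is zero. So in the first and third summands only the entries of $m_k$ off $k$ matter. Thus
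\[ \sum_{j\ne k}G_{jk}^2\le C\kappa(f_k^2+r_k^2)+3\sum_j(y_j-y_j^k)^2r_j^2. \]
By \eqref{eq:rows}, the sum over $k$ is at most $C\kappa\|\varepsilon_\cO\|^2$. Substituting in \eqref{eq:iso} proves the main bound.

Finally, $\kappa\le1/(32\log N)$ gives $N\tau\le dN^{-3}\le\kappa$. The bound $p_k\le\min(\Gamma q,1/2)$ gives $p_k/q^2\le2\Gamma^2\omega_k$. Since $n^2\bE L^2=\sum_k\omega_k\varepsilon_k^2$, the last claim follows.\qed

\section{Proof of Theorem \ref{th:lower}}\label{app:exp}
Let $m=n/d$, so that $mq=1/\kappa$, and let $\beta$ be the largest absolute bias over the instances. Define
\[ g(x)=\bE_{x,\,e=\one_{B_1}}[\cE]-\bE_{x,\,e=0}[\cE]-1/d. \]
This is a polynomial with $|g|\le2\beta$ on $[q,2q]$. The two error vectors give the same data when $B_1$ is unobserved, so $g(0)=-1/d$.

For complex $x$, each expectation equals the expectation at $q$ of $\cE$ times
\[ \ell_x=\prod_{k\in B_1}(x/q)^{o_k}\big((1-x)/(1-q)\big)^{1-o_k},\qquad\text{where}\quad\bE_q|\ell_x|^2=\Big(1+\frac{|x-q|^2}{q(1-q)}\Big)^m. \]
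By Cauchy--Schwarz and $q\le1/4$, we get $|g(x)|\le5\exp(54mq)$ for $|x-q|\le9q$.

Substitute $x=q(6+\zeta+\zeta^{-1})/4$ and let $\rho=3+\sqrt8$. The circle $|\zeta|=1$ maps onto $[q,2q]$, the point $\zeta=-\rho$ maps to $0$, and the circle $|\zeta|=\rho^2$ maps into $|x-q|\le9q$. By Hadamard's three-circles theorem, the squared maximum modulus on $|\zeta|=\rho$ is at most the product of the maxima on the other two circles. Hence $d^{-2}\le2\beta\cdot5\exp(54/\kappa)$.\qed

\begin{thebibliography}{99}\small
\bibitem[Abadie et al.(2025)]{abadie} Abadie, A.; Ghadiri, M.; Jadbabaie, A.; and JafariNodeh, M. 2025. Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
\bibitem[Cattaneo et al.(2018)]{cjn} Cattaneo, M. D.; Jansson, M.; and Newey, W. K. 2018. Inference in linear regression models with many covariates and heteroscedasticity. \emph{JASA}, 113.
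\bibitem[Chan(2013)]{chan} Chan, K. C. G. 2013. A simple multiply robust estimator for missing response problem. \emph{Stat}, 2.
\bibitem[Chang et al.(2021)]{chang} Chang, H.; Middleton, J.; and Aronow, P. M. 2021. Exact bias correction for linear adjustment of randomized controlled trials. arXiv:2110.08425.
\bibitem[Chao et al.(2023)]{csw} Chao, J. C.; Swanson, N. R.; and Woutersen, T. 2023. Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics}, 235.
\bibitem[Chernozhukov and Shi(2026)]{cs} Chernozhukov, V.; and Shi, C. 2026. Pragmatic deeply debiased ML. arXiv:2611.33069.
\bibitem[Derezi\'nski and Mahoney(2019)]{dm} Derezi\'nski, M.; and Mahoney, M. W. 2019. Distributed estimation of the inverse Hessian by determinantal averaging. In \emph{NeurIPS}.
\bibitem[Dobriban and Su(2018)]{ds} Dobriban, E.; and Su, W. J. 2018. Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347v1.
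\bibitem[Forster and Warmuth(2002)]{fw} Forster, J.; and Warmuth, M. K. 2002. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64.
\bibitem[Han and Ding(2026)]{handing} Han, F.; and Ding, P. 2026. Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\bibitem[Han and Wang(2013)]{hanwang} Han, P.; and Wang, L. 2013. Estimation with missing data: beyond double robustness. \emph{Biometrika}, 100.
\bibitem[Harris(1960)]{harris} Harris, T. E. 1960. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56.
\bibitem[Hartley et al.(1969)]{hrk} Hartley, H. O.; Rao, J. N. K.; and Kiefer, G. 1969. Variance estimation with one unit per stratum. \emph{JASA}, 64.
\bibitem[Kline(2011)]{kline} Kline, P. 2011. Oaxaca-Blinder as a reweighting estimator. \emph{American Economic Review}, 101.
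\bibitem[Li et al.(2023)]{mr} Li, H.; Dai, Q.; Li, Y.; Lyu, Y.; Dong, Z.; Zhou, X.-H.; and Wu, P. 2023. Multiple robust learning for recommendation. In \emph{AAAI}. arXiv:2207.10796.
\bibitem[Liu and Li(2023)]{liuli} Liu, L.; and Li, C. 2023. New $\sqrt n$-consistent, numerically stable higher-order influence function estimators. arXiv:2302.08097.
\bibitem[Liu et al.(2017)]{liu17} Liu, L.; Mukherjee, R.; Newey, W. K.; and Robins, J. M. 2017. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\bibitem[Liu et al.(2026)]{liu26} Liu, N.; Li, C.; Gu, Y.; and Liu, L. 2026. Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
\bibitem[Mecke(1967)]{mecke} Mecke, J. 1967. Station\"are zuf\"allige Ma{\ss}e auf lokalkompakten Abelschen Gruppen. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 9.
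\bibitem[Mickey(1959)]{mickey} Mickey, M. R. 1959. Some finite population unbiased ratio and regression estimators. \emph{JASA}, 54.
\bibitem[Privault(2008)]{privault} Privault, N. 2008. Stochastic analysis of Bernoulli processes. \emph{Probability Surveys}, 5.
\bibitem[Robins et al.(2007)]{robins07} Robins, J.; Sued, M.; Lei-Gomez, Q.; and Rotnitzky, A. 2007. Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statistical Science}, 22.
\bibitem[Robins et al.(2008)]{robins08} Robins, J.; Li, L.; Tchetgen, E.; and van der Vaart, A. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\bibitem[Rovinsky(2018)]{rovinsky} Rovinsky, M. 2018. Semilinear representations of symmetric groups and of automorphism groups of universal domains. \emph{Selecta Mathematica}, 24.
\bibitem[Schnabel et al.(2016)]{ips} Schnabel, T.; Swaminathan, A.; Singh, A.; Chandak, N.; and Joachims, T. 2016. Recommendations as treatments: debiasing learning and evaluation. In \emph{ICML}.
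\bibitem[Tropp(2012)]{tropp} Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.
\bibitem[Wang et al.(2019)]{drjl} Wang, X.; Zhang, R.; Sun, Y.; and Qi, J. 2019. Doubly robust joint learning for recommendation on data missing not at random. In \emph{ICML}.
\end{thebibliography}

\end{document}
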